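# Identifying a Boolean Control Network Can Require $N^{19/6-o(1)}$ Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Boolean control network (BCN) with $N=2^m$ states is identified by an input-output trajectory if no other BCN with the same numbers of nodes, up to renaming of states, can produce that trajectory. For a fixed number of input-nodes, every controllable and online observable BCN is known to be identified by a trajectory of length $O(N^3)$. We show that without online observability a BCN can remain identifiable and yet need polynomially more data. For every sufficiently large $m$, we construct an identifiable BCN with one input-node and five output-nodes all of whose identifying trajectories have length at least $N^{19/6}/m^{O(1)}$. For fixed input alphabets, this improves Vasilevskii's cubic lower bound on the length of checking sequences.

**Keywords:** Boolean control network, identification, observability, checking sequence, lower bound

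## 1. Introduction

Boolean networks go back to Kauffman (1969), who used them to describe gene regulation. Their updating rules are seldom known in advance and have to be established by experiments. Often the system cannot be returned to a known state, so only one trajectory is available.

### 1.1 Boolean control networks

A BCN has $\ell$ input-nodes, $m$ state-nodes and $n$ output-nodes, each carrying one bit. It therefore has $p=2^\ell$ inputs and $N=2^m$ states. The experimenter chooses the inputs and sees the outputs, but not the states. We ask how long a trajectory must be to determine the updating rules, when the numbers of nodes are known and the wiring is not.

### 1.2 Related work: identifiability and its cost

*Identifiability.* Cheng and Zhao (2011) introduced this problem for BCNs, and Wang, Feng and Cheng (2022) studied it with single and multiple samples. Wu, Dai, Liu, Chen and Pang (2019) defined online observability, which corresponds to the existence of an adaptive distinguishing sequence in automata theory. They state that a BCN is identifiable iff it is controllable and online observable. This condition is sufficient, but it is not necessary. By an argument of Moore (1956), online observability can be replaced by the weaker requirement that any two states be distinguishable (Lemma 1).

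*Length of the data.* In automata theory, identifying input sequences are called checking sequences. The following bounds are classical (see Lee and Yannakakis, 1996).

1. A strongly connected machine with an adaptive distinguishing sequence has a checking sequence of length $O(pN^3)$ (Hennie, 1964; Lee and Yannakakis, 1994).
2. Every reduced, strongly connected machine has one of length $O(pN^3+\min(p,N)N^4\log N)$ (Yannakakis and Lee, 1995).
3. Some machines need length $\Omega(pN^3)$ (Vasilevskii, 1973).

We know of no larger published lower bound for competitors with no extra states. These results leave open whether the loss of online observability costs anything in the worst case.

### 1.3 Our contribution

We prove that it does. For any fixed number of input-nodes, some identifiable BCNs need data of length $N^{19/6}/(\log N)^{O(1)}$ (Theorem 1).

Given a shorter input sequence, we build a smaller machine that answers it correctly. The machine merges many pairs of states and spends part of the saving on an approximate simulator of the whole network. It switches to this simulator shortly before any input that would expose a merger. The switching times are signalled by earlier inputs, which are looked up in tables hidden in the transitions of the network. The construction uses Moore's combination locks, pairwise independent hashing (Carter and Wegman, 1979) and convolution hashing (Mansour, Nisan and Tiwari, 1993).

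Section 2 gives the definitions. Section 3 constructs the hard machine, and Section 4 its imitator. Section 5 states the main theorem, and Section 6 concludes. All proofs are in the appendix.

## 2. Preliminaries

### 2.1 Boolean control networks

**Definition 1 (BCN).** A *machine* has a finite set of states, a finite input alphabet and updating rules
$$\mathsf s(t+1)=\sigma(\mathsf i(t),\mathsf s(t)),\qquad \mathsf o(t)=\rho(\mathsf s(t)).$$
It is a *BCN* if its inputs, states and outputs range over $\{0,1\}^\ell$, $\{0,1\}^m$ and $\{0,1\}^n$. Two BCNs are *isomorphic* if a bijection of states carries the rules of one to those of the other.

### 2.2 Control-theoretical properties

**Definition 2 (Controllability and observability).** A machine is

- *controllable* if every state is reachable from every other;
- *Type-II observable* if any two distinct states give different outputs on some input sequence;
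- *online observable* if its initial state can be determined in one run, each input being chosen from the outputs seen so far.

**Definition 3 (Identifiability).** An input sequence $w$ *identifies* a BCN $\mathcal B$ from a state $\mathsf s$ if the following holds. Every BCN with the same numbers of nodes that, from some state, gives the same outputs on $w$ as $\mathcal B$ does from $\mathsf s$ is isomorphic to $\mathcal B$. We call $\mathcal B$ *identifiable* if it has an identifying sequence from each state.

An adaptive experiment that identifies $\mathcal B$ with certainty also applies such a sequence. Our lower bound therefore covers these experiments too.

**Lemma 1 (essentially Moore, 1956).** *A BCN is identifiable iff it is controllable and Type-II observable.*

## 3. A machine that is hard to identify

### 3.1 Construction

Let $k$ be large, and put $g=2^k$, $R=10k$ and $h=2kR$. We write $X\lesssim Y$ for $X\le k^{O(1)}Y$.

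Let $F$ be the field with $g^6$ elements, and let $\omega$ be a primitive element. In a fixed basis over $\mathbb F_2$, each $x\in F$ is written as a *block* $[x]$ of $6k$ bits. The *side* of $x$ is its first bit. The *chain* $c(x)$ is obtained by setting its last $k$ bits to zero, so there are $g^5$ chains.

The alphabet consists of $0,1,\mathtt r,\mathtt d,!,?,\#$ and one unused symbol. For $1\le L<g^6$, let $\pi(L)=[\omega][\omega^2]\cdots[\omega^L]$. The *lock* is a word
$$\pi=\pi(L_1)\cdots\pi(L_J)\,0^i,\qquad L_1=\dots=L_8=g^6-1,\quad 8\le J\lesssim1,\quad i<6k .$$
Define
$$\beta(c,\delta)=[\omega^\delta][c][c]\,!\,[\omega^\delta][c],\qquad \mathrm{test}(v)=[v]^{h+2}\,\beta(c(v),1)\cdots\beta(c(v),g).$$
Let $\mathcal L$ be the finite language of all words
$$\pi\,\mathtt r\,[x]\,\mathrm{test}(x)\qquad\text{and}\qquad \pi\,\mathtt d^a[y][u]\,?\,[y+u]\,\mathtt d^a,$$
where $x,y,u\in F$ and $1\le a\le 2R$.

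**Definition 4 (The machine $\mathcal A$).** The states of $\mathcal A$ are the residuals $z^{-1}\mathcal L=\{z':zz'\in\mathcal L\}$, including the empty residual $\bot$. The symbol $\#$ sends every state to the *initial state* $\mathcal L$. The other symbols act by taking residuals. The output is 1 iff the residual contains the empty word.

**Lemma 2.** *The machine $\mathcal A$ is controllable and Type-II observable. For every sufficiently large $M$, one can choose $k$ and $\pi$ so that $\mathcal A$ has exactly $M$ states and $g^6\le M\lesssim g^6$.*

Two kinds of states will be modified later.

- The *leaf* of $x$ is the residual $\{\mathrm{test}(x)\}$. The leaf, and the states that follow it along the first copy of $[x]$, are reached only through $\pi\mathtt r[x]$. Indeed, each of these residuals determines both $x$ and the position in the word.
- In *table* $a$, *start* $y$ is the state reached by $\pi\mathtt d^a[y]$, and *cell* $y$ is the residual $\{?[y]\mathtt d^a\}$. The block $[u]$ leads from start $y$ to cell $y+u$, and the symbol $!$ leads from any cell to $\bot$. A given $\#$-free word produces an output 1 from at most one start of a table.

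### 3.2 Approximate simulation

A *loop* is a word without $\#$. Its *weight* is 1 if its length is at least $g^6$, and $g^{-7}$ otherwise.

A *checker* reads a loop and gives up to two verdicts. The first says whether a prefix is the lock. If it is accepted, the second says whether a longer prefix belongs to $\mathcal L$. All our checkers use the same deterministic parser to locate these prefixes, and they always accept correct ones. A loop *fools* a checker if the checker accepts an incorrect prefix of it.

**Lemma 3.** *For $k\le b\le4k$ there is a random checker with $\lesssim2^b$ states, called a $b$-bit checker, with the following properties.*

1. *A loop fools it with probability at most $2^{-b}$ times the weight of the loop.*
2. *After $\pi\mathtt r[x]$ it stores only the side of $x$ and $H(x)$, where $H:F\to\mathbb F_2^b$ is a uniformly random linear map. It rejects if the next bit differs from the side of $x$.*

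## 4. Imitating the machine with fewer states

### 4.1 Probes and trials

The following notions depend on a number $\delta\in\{1,\dots,g\}$, which will be chosen later.

**Definition 5 (Probe).** A loop is a *probe* if it begins with
$$\pi\,\mathtt r\,[x][v_0]\cdots[v_{h+1}],$$
continues with zero or more *groups* of the shape $[\lambda][c_1][c_2]\,!\,[\lambda'][c_3]$ with *label* $\lambda\ne\omega^\delta$, and then continues with $[\omega^\delta][c_1]$ for some $c_1$. The end of this prefix is its *entry point*. We call $x$ its *row* and $(v_0,\dots,v_{h+1})$ its *head*.

- The probe is *proper* if $x$ and $v_0$ have different sides.
- It is *broken* if the entry point is not followed by a word of the shape $[c_2]\,!\,[\lambda'][c_3]$.
- If the entry point is followed by $[c_2]\,!\,[\omega^\delta][c_3]$, then $c_3$ is its *tag*.

On a proper probe, all outputs of $\mathcal A$ are 0.

**Definition 6 (Inspection and trial).** An *inspection* of cell $y+u$ of table $a$, with *tag* $c$, is a loop beginning with $\pi\mathtt d^a[y][u]\,!\,[\omega^\delta][c]$.

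A *trial* is an ordered pair $e=(x,v)$ of elements of different sides. Its chain is $c(e)=c(v)$. An *occurrence* of $e$ is a probe that agrees with $\pi\mathtt r[x]\mathrm{test}(v)$ up to the entry point. The occurrence is *complete* if the agreement continues to the end of $\beta(c(v),\delta)$.

**Lemma 4.** *Given a $k$-bit checker with map $H$, there is a random set of proper probes, called sampled, with the following properties.*

1. *An automaton with $\lesssim g$ states, given $H(x)$ at the end of the row, decides at the entry point whether the probe is sampled.*
2. *All occurrences of a trial are sampled together, with probability $1/g$. These events are pairwise independent, and each of them is independent of the checker.*
3. *Given that $e$ is sampled, a proper probe that is not an occurrence of $e$ is sampled with probability at most $1/g$.*

### 4.2 The imitating machine

The imitator $\mathcal A'$ uses a $4k$-bit checker $C_0$, a map $\iota:F\to\mathbb F_2^{5k}$, and a family of disjoint *merged pairs*. The two elements of a merged pair have different sides and the same value of $\iota$.

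It also uses $R$ *systems*. System $j$ consists of the following data.

- A *filter*, made of $2k$ affine forms on $\mathbb F_2^{5k}\times F$ with values in $\mathbb F_2$. A probe *passes* if, for each $i$, the $i$-th form vanishes at $(\iota(x),v_{2k(j-1)+i})$.
- Checkers $C_1,C_2,C_3$ with $k$, $4k$ and $k$ bits, and a sampler for $C_1$. We write $H_2$ for the map of $C_2$.
- Linear maps $G:F\to\mathbb F_2^{5k}$ and $G':F\to\mathbb F_2^{4k}$. The *first key* of a probe is $\iota(x)+G(v_{h+1})$. Its *second key* is $H_2(x)+G'(v_0)$.
- Functions $\varphi$ and $\varphi'$ from first and second keys, respectively, to $F$.
- A set of *enabled* first keys.
- A set of *entries* $(y,c)$ in its *first table* $2j-1$ and its *second table* $2j$. Here $y$ is a cell and $c$ is a chain, and each cell has at most one entry.

The machine reads each loop in one of three kinds of mode.

**Normal mode.** The machine runs on the states of $\mathcal A$, with three changes.

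1. The two leaves of each merged pair become one state. On each bit, this state follows the leaf of that side.
2. A bit that would lead to $\bot$ during the first block after the row $x$ now leads to a *scanner*, which stores $\iota(x)$. The scanner evaluates one form on each of $v_1,\dots,v_h$ and selects the first system whose filter is passed. It then replaces $\iota(x)$ by the first key. If that key is enabled, it jumps at the entry point to start $\varphi(\text{key})$ of the system's first table. In all other cases it goes to $\bot$.
3. For an entry $(y,c)$, the symbol $!$ leads from cell $y$ to states that match the word $[\omega^\delta][c]$. After a match, the next loop is read in the system's waiting mode if the table is its first, and in its holding mode if the table is its second.

Without a match, the next loop is read in normal mode.

**Waiting mode of a system.** The machine runs $C_1$ and $C_2$. It outputs 1 exactly when both accept a prefix as a word of $\mathcal L$. If at some verdict $C_1$ accepts and $C_2$ rejects, the next loop is read in normal mode.

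If both accept the lock and the sides of $x$ and $v_0$ differ, the memory of the checkers is reused to run the sampler and compute the second key. On a sampled probe, the machine jumps at the entry point to start $\varphi'(\text{key})$ of the second table. From there it proceeds as in normal mode. In all other cases the waiting mode continues with the next loop.

**Holding mode of a system.** This is the waiting mode with $C_0,C_3$ in place of $C_1,C_2$, and without sampling.

All new states have output 0, except for the acceptances just described. The scanner, the matchers and each mode need $\lesssim g^5$ states. Thus there are at most $K_0g^5$ new states, for an integer $K_0\lesssim1$ that does not depend on any of the choices above.

*Remark.* Two modes are used because a merged leaf cannot tell its two rows apart. An entry meant for one row is also set off by probes of the other, and these may be frequent. So the first entry only starts the waiting mode, which is easily ended. The second entry is looked up with the actual row and starts the long-lived holding mode.

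**Lemma 5.** *There is a constant $\alpha$ such that the following holds for all sufficiently large $k$, with $\kappa=k^{-\alpha}$. For every word $w$ with $|w|\le\kappa^2g^{19}$, some machine with fewer states than $\mathcal A$ gives the same outputs on $w$ as $\mathcal A$ does from its initial state.*

## 5. Observability and the cost of identification

Encoding the inputs of $\mathcal A$ in binary gives the main result.

**Theorem 1.** *There is a constant $C$ with the following property. For every $\ell\ge1$ and every sufficiently large $m$, there is a controllable and Type-II observable, hence identifiable, BCN with $\ell$ input-nodes, $m$ state-nodes and five output-nodes such that every sequence identifying it, from any initial state, has length at least*
$$\frac{N^{19/6}}{m^{C}},\qquad N=2^m .$$
*This BCN is not online observable.*

If each transition is labelled with the output of the state it leaves, the BCN becomes a reduced, strongly connected Mealy machine. The same lower bound therefore holds for checking sequences without reliable reset, already with two inputs and no extra states.

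## 6. Conclusions

Online observability is not needed for identifiability, but it affects the amount of data. For a fixed number of input-nodes, controllable and online observable BCNs are identified in $O(N^3)$ steps, whereas identifiable BCNs in general can require $N^{19/6-o(1)}$ steps. We have not determined the exact worst-case exponent. Our bound also does not address the setting in which the wiring is known in advance.

## References

- Carter, J.L. and Wegman, M.N. (1979). Universal classes of hash functions. *J. Comput. Syst. Sci.*, 18, 143–154.
- Cheng, D. and Zhao, Y. (2011). Identification of Boolean control networks. *Automatica*, 47, 702–710.
- Hennie, F.C. (1964). Fault detecting experiments for sequential circuits. *Proc. 5th Symp. on Switching Circuit Theory and Logical Design*, 95–110.
- Kauffman, S.A. (1969). Metabolic stability and epigenesis in randomly constructed genetic nets. *J. Theor. Biol.*, 22, 437–467.
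- Lee, D. and Yannakakis, M. (1994). Testing finite-state machines: state identification and verification. *IEEE Trans. Comput.*, 43, 306–320.
- Lee, D. and Yannakakis, M. (1996). Principles and methods of testing finite state machines: a survey. *Proc. IEEE*, 84, 1090–1123.
- Mansour, Y., Nisan, N. and Tiwari, P. (1993). The computational complexity of universal hashing. *Theor. Comput. Sci.*, 107, 121–133.
- Moore, E.F. (1956). Gedanken-experiments on sequential machines. In *Automata Studies*, 129–153.
- Vasilevskii, M.P. (1973). Failure diagnosis of automata. *Cybernetics*, 9, 653–665.
- Wang, B., Feng, J. and Cheng, D. (2022). On identification of Boolean control networks. *SIAM J. Control Optim.*, 60. arXiv:2104.14144.
- Wu, G., Dai, L., Liu, Z., Chen, T. and Pang, J. (2019). Online observability of Boolean control networks. arXiv:1903.07462.
- Yannakakis, M. and Lee, D. (1995). Testing finite state machines: fault detection. *J. Comput. Syst. Sci.*, 50, 209–227.

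## Appendix A. Proofs

### A.1 Proof of Theorem 1

Take $\mathcal A$ with $M=N/16$ states (Lemma 2), and name its eight symbols by three-bit words. The BCN $\mathcal B$ has states $(s,z)$, where $s$ is a state of $\mathcal A$ and $z$ is either a marker $\circ$ or a binary word of length at most 3. There are 16 values of $z$. The output is $(\rho(s),z)$, which takes five bits. Only the first input-node is used, as follows.

- From $(s,\circ)$, either bit leads to $(s,\text{empty word})$.
- If $|z|<3$, the bit is appended to $z$.
- If $|z|=3$, the bit 1 leads to $(\sigma(z,s),\circ)$ and the bit 0 leads to $(s,\circ)$.

Since $\mathcal A$ is controllable, so is $\mathcal B$. States with different $z$ have different outputs. Distinct states $(s,z)$ and $(s',z)$ can be driven to $(s,\circ)$ and $(s',\circ)$ and then distinguished as in $\mathcal A$. So $\mathcal B$ is Type-II observable, and it is identifiable by Lemma 1.

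Every symbol sends two states of $\mathcal A$ with output 0, namely $\bot$ and a suitable leaf, to the same state. Hence the first symbol that an experiment applies merges two states that it has not yet distinguished. So $\mathcal B$ is not online observable.

Consider an input sequence of length at most $\kappa^2g^{19}/2$, applied from $(s,z)$. It applies a word of no greater length to $\mathcal A$ from $s$. Prepend a word of length less than $M$ that leads from the initial state to $s$. Lemma 5 gives a smaller machine with the same outputs. Pad it to $M$ states with unreachable states, and encode it as above.

The resulting BCN reproduces the data from a suitable state. It is not controllable, so it is not isomorphic to $\mathcal B$. Finally, $N\lesssim g^6$ and $k\le m$ give $\kappa^2g^{19}/2\ge N^{19/6}/m^C$. ∎

### A.2 Proof of Lemma 5

No factor hidden in $\lesssim$ will depend on $\kappa$. Thus, by choosing $\alpha$ last, we can make every quantity that is $\lesssim\kappa$ smaller than any given positive constant.

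Split $w$ into loops at the symbols $\#$. A *position* is the index of a loop, and loops are always counted by position. Put $T=\kappa^2g^{13}$. At most $T$ loops have weight 1, and these include all probes and inspections. The total weight is at most $2T$.

#### Step 1: choosing $\delta$ and $C_0$

A loop is an inspection for at most one $\delta$. It is a broken probe for at most one $\delta$, determined by its first ill-shaped group. It is an incomplete occurrence for at most one $\delta$. Fix $\delta$ for which there are at most $3T/g$ loops of these three kinds.

By Lemma 3, we can fix $C_0$ so that at most $2T/g^4$ loops fool it. Cut the sequence of loops after each of them. This gives at most $3T/g^4$ *segments*.

#### Step 2: discarding exceptional trials

A trial $(x,v)$ is *light* if the following hold.

- **(L1)** At most $\kappa g$ probes have row $x$ and contain $v$ in their head.
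- **(L2)** At most $\kappa g^7$ probes have row $x$, and at most $\kappa g^7$ contain $v$ in their head.
- **(L3)** At most $\kappa g^8$ probes and at most $\kappa g^7$ inspections have tag $c(v)$.
- **(L4)** All its occurrences are complete.

By counting, (L1) excludes $\lesssim\kappa g^{12}$ trials, (L2) excludes $\lesssim\kappa g^6$ values of $x$ or $v$, (L3) excludes $\lesssim\kappa g^5$ chains, and (L4) excludes at most $3T/g$ trials. So $\lesssim\kappa g^{12}$ trials are not light.

The *successor* of an occurrence of a light trial is the next occurrence of any light trial, if there is one. The loops strictly between the two form a *gap*. A light trial is *good* if every gap following one of its occurrences has weight at most $\kappa g$. The gaps are disjoint, so at most $2\kappa g^{12}$ light trials are not good.

A position is *new* if it is the first occurrence of some good trial in its segment. If at least $6g^3$ new positions precede a new position in its segment, the last $5g^3$ of them are its *candidates*. These have distinct trials. Their successors lie in the same segment, no later than the new position itself.

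Put $\theta(t)=g^{-2}$ for a probe, $\theta(t)=g^{-1}$ for an inspection, and $\theta(t)=0$ otherwise. Then $\sum_t\theta(t)\le4T/g^2$. For a new position $\tau$, let
$$q(\tau)=\sum_{t}\theta(t)\min\{1,\,g/\nu(t,\tau)\}.$$
Here $t$ ranges over the earlier positions of the same segment, $\nu(t,\tau)$ counts the new positions strictly between $t$ and $\tau$, and $g/0=\infty$. For fixed $t$, each value of $\nu$ occurs at most once. Hence
$$\sum_\tau q(\tau)\lesssim T/g=\kappa^2g^{12}.$$

For a good trial $e$, sum $q(\tau)$ over the candidates $\tau$ of each of its new positions, and let $W(e)$ be $g^{-3}$ times the total. A position is a candidate of at most $5g^3$ new positions, so $\sum_eW(e)\lesssim\kappa^2g^{12}$.

Call a good trial *admissible* if $W(e)\le\kappa$ and all its new positions have candidates. At most $6g^3\cdot3T/g^4$ new positions have no candidates. Thus $\lesssim\kappa g^{12}$ of the $g^{12}/2$ trials are not admissible. Consequently, at least $g^{12}/8$ unordered pairs $\{x,v\}$ are admissible in both orders.

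#### Step 3: choosing the pairs and $\iota$

Draw $f=8K_0g^5$ of these pairs, uniformly and independently. A given element of $F$ belongs to a drawn pair with probability $\lesssim1/g$. A draw is *isolated* if it is disjoint from all the others. Choose the values of $\iota$ uniformly and independently, except that the two elements of an isolated draw receive the same value.

A *demand* is a draw together with a new position of one of its two trials. By (L1), each draw has at most $2\kappa g$ demands. An *offer* is a demand together with one of its candidates. We claim that the following hold with probability at least $1-g^{-2}$, even conditionally on any one draw.

- **(P1)** Each position is a candidate of $\lesssim1$ demands.
- **(P2)** For each chain $c$, there are $\lesssim\kappa g^4$ offers whose candidate has a successor with chain $c$.
- **(P3)** For each $v$, there are $\lesssim\kappa g^4$ offers whose candidate has a trial of the form $(x,v)$.

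Indeed, a position is a candidate of at most $5g^3\cdot8f/g^{12}\lesssim g^{-4}$ demands on average. Distinct positions have distinct successors. So (L2)–(L4) show that at most $\kappa g^8$ positions are relevant to any one count in (P2) or (P3). This gives the stated bounds in expectation.

One draw contributes at most 2 to a count in (P1), and at most $10\kappa g^4$ to the other counts. By the Chernoff bound, a sum of independent variables in $[0,B]$ with mean $\mu$ exceeds $6\mu+k^2B$ with probability at most $2^{-k^2}$. There are $g^{O(1)}$ counts, and the claim follows.

A *companion* of a trial $(x,v)$ is a probe whose head contains $v$ and whose row $x'$ satisfies $\iota(x')=\iota(x)$. A candidate with trial $(x,v)$ is *usable* if the following hold.

- **(U1)** The pair $\{x,v\}$ was not drawn.
- **(U2)** The trial has at most $3(h+2)\kappa g^4$ companions.
- **(U3)** No offer has a candidate with trial $(x',v)$, where $x'\ne x$ and $\iota(x')=\iota(x)$.

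Condition on one draw $\{x_0,x_1\}$, and fix one of its demands. Set aside the candidates with trial $(x_i,v)$ for which either $v=x_{1-i}$, or more than $(h+2)\kappa g^4$ probes of row $x_{1-i}$ contain $v$ in their head. By (L2), at most $2g^3+2$ candidates are set aside.

For any remaining candidate, with trial $(x,v)$, consider the event that the draw is isolated, (P3) holds, and the candidate is not usable. It can happen in only three ways.

- The row $x$ belongs to another draw. This has probability $\lesssim1/g$.
- Rows whose $\iota$-values are independent of $\iota(x)$ supply more than $\kappa g^4$ companions. By (L2) they supply at most $\kappa g^2$ on average, so this has probability at most $g^{-2}$.
- One of those rows violates (U3). By (P3), this has probability $\lesssim\kappa g^4/g^5$. The partner of $x$ in its own draw cannot violate (U3), since it has the same side as $v$.

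So the event has probability $\lesssim1/g$. By Markov's inequality, it occurs for more than $g^3$ candidates of the demand with probability $\lesssim1/g$. Now sum over the at most $2\kappa g$ demands. Except with probability $\lesssim\kappa$, the draw is isolated and each of its demands has at least $g^3$ usable candidates.

Fix an outcome in which (P1)–(P3) hold and at least $f/2$ draws have this property. Keep only those draws, and keep exactly $g^3$ usable candidates for each of their demands.

#### Step 4: one random system

Choose the filter, the checkers, the sampler and $G,G',\varphi,\varphi'$ at random. The maps are uniform of their respective kinds. All choices are independent, except that the sampler uses the map of $C_1$.

All occurrences of a trial $e$ have the same keys and pass the filter together, with probability $g^{-2}$. A probe that is not a companion of $e$ passes independently of $e$, because each form is evaluated at two distinct points. Such a probe has the same first key as $e$ with probability at most $g^{-5}$.

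Consider a candidate with trial $e$ whose successor has trial $e'$. Call it *active* if $e$ passes the filter and $e'$ is sampled. This has probability $g^{-3}$.

Let $X$ count the active candidates of a demand, so that $\mathbb EX=1$. By (U3), its candidates pass the filter pairwise independently. By (L1), at most $\kappa g$ of them share a successor trial. Therefore
$$\mathbb EX^2\le1+1+g^3\cdot\kappa g\cdot g^{-5}\le3,\qquad \Pr[X>0]\ge\tfrac13 .$$

With an active candidate we associate the first key of $e$ and two entries,
$$\big(\varphi(\text{first key of }e)+c(e),\ c(e)\big)\quad\text{and}\quad\big(\varphi'(\text{second key of }e')+c(e'),\ c(e')\big),$$
in the first and second table respectively. Each demand *chooses* its earliest active candidate, if it has one, and *proposes* the associated key and entries. These choices of candidates depend only on the filter and the sampler.

We need three more terms.

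- A chain is *crowded* if more than $g$ demands propose second entries with that chain.
- A loop *hits* an entry $(y,c)$ if it has tag $c$ and either is an inspection of that cell, or is a probe with $\varphi(\text{first key})+c_2=y$. For the second table, use $\varphi'$ and the second key.
- A position is *bad* if the last loop of its segment fools both $C_0$ and $C_3$. This has probability at most $1/g$ and depends only on $C_3$.

An active candidate is *flawed* if one of the six events below occurs. We show that each has probability $\lesssim\kappa$, given that the candidate is active. By Lemma 4(2), this conditioning does not change the distribution of the checkers.

**(F1)** *A loop in its gap fools $C_1$; or the candidate or a probe in its gap is sampled without being an occurrence of $e'$.*

The gap has weight at most $\kappa g$. By Lemmas 3 and 4, the probability is at most $(2\kappa g+1)/g$.

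**(F2)** *A broken probe passes the filter and has the first key of $e$, and its part after the entry point produces an output 1 from the start assigned to that key.*

The start is uniform among $g^6$ states. Treating companions and other probes separately, we bound the probability by
$$\big(3(h+2)\kappa g^4+(3T/g)\,g^{-2}g^{-5}\big)g^{-6}\lesssim\kappa .$$

**(F3)** *A loop at some position $t$ hits the candidate's first entry, and one of the following holds, where $t'$ is the first sampled probe after $t$:*

- *(a) the first loop after $t$ that fools $C_1$ also fools $C_2$;*
- *(b) the part of $t'$ after the entry point produces an output 1 from the start assigned to its second key;*
- *(c) $t'$ is bad and hits a second entry with uncrowded chain, proposed for a trial other than the pair $(x,v_0)$ of $t'$.*

By (U2) and (L3), the expected number of loops hitting the first entry is at most
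$$3(h+2)\kappa g^4+\kappa g^8(g^{-5}+g^{-6})+\kappa g^7g^{-6}\lesssim\kappa g^4 .$$
Hitting this entry depends only on $G$ and $\varphi$, and (a)–(c) are independent of these.

Fix $t$. Event (a) has probability at most $g^{-4}$, since $C_2$ is independent of $C_1$. Event (b) has probability at most $g^{-6}$. For (c), fix the filter and the sampler. This determines $t'$, its tag, and at most $g$ relevant trials. The second key is a uniformly random linear function of $(x,v_0)$, so the entry of each of these trials is hit with probability at most $g^{-4}+g^{-6}$. Thus (c) has probability at most $g\cdot2g^{-4}\cdot g^{-1}$. Altogether, (F3) has probability $\lesssim\kappa g^4\cdot g^{-4}=\kappa$.

**(F4)** *A probe with $(x,v_0)=e'$, or an inspection hitting the candidate's second entry, is at a bad position.*

By (L1) and (L3), the probability is at most $(\kappa g+\kappa g^7g^{-6})/g=2\kappa$.

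**(F5)** *The chain $c(e')$ is crowded.*

We count the offers whose candidate is active and has a successor with this chain. By (P1) and (L1), only $\lesssim\kappa g$ offers have candidate trial $e$ or successor trial $e'$. By (U3) and Lemma 4(2), the candidate of any other offer is active with conditional probability $g^{-3}$. By (P2), the expected count is $\lesssim\kappa g$. Markov's inequality gives the bound.

**(F6)** *One of the candidate's entries has the same cell as a proposed entry with a different chain.*

Fix everything except $\varphi$ and $\varphi'$. Two entries of one table with different chains have different cells if their keys agree. Otherwise their cells agree with probability $g^{-6}$. There are at most $2\kappa gf\lesssim\kappa g^6$ demands, which gives the bound.

A demand has $g^3$ candidates, each active with probability $g^{-3}$. So it has a flawed active candidate with probability $\lesssim\kappa$. Hence each demand chooses an unflawed candidate with probability at least $1/4$.

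#### Step 5: combining the systems

Take $R$ independent systems. A loop is a *possible trigger* of a system if it is either

- a probe that passes the filter, or
- an inspection that hits $(\varphi(\text{first key of }e)+c(e),c(e))$ in the first table, for some trial $e$ that passes the filter.

At most $g^7$ trials have a given chain. So an inspection is a possible trigger with probability at most $g^7g^{-2}g^{-6}$. Thus position $t$ is a possible trigger with probability at most $\theta(t)$, independently of the sampler.

A system *obstructs* a candidate $\tau$ if $\tau$ passes its filter, or if it has a possible trigger $t<\tau$ with no sampled probe strictly between $t$ and $\tau$.

By Chebyshev's inequality, the probability that none of $\nu$ distinct trials is sampled is at most $g/\nu$. At least $g^3$ new positions precede $\tau$ in its segment, so all triggers in earlier segments together contribute at most $g^{-2}$. Therefore a given system obstructs $\tau$ with probability at most $2g^{-2}+q(\tau)$.

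Any one system chooses $\tau$ for a given demand with probability at most $g^{-3}$, independently of the other systems. Fix a kept pair. Both its trials have $W\le\kappa$. So the probability that a candidate chosen for one of its demands by one system is obstructed by another is at most
$$R^2\big(2\kappa g\cdot2g^{-2}+2\kappa\big)\lesssim\kappa .$$
The probability that one of its demands chooses an unflawed candidate in no system is at most $2\kappa g(3/4)^R\le\kappa$.

Fix systems for which at least $f/4$ kept pairs avoid both events, and merge these pairs. Enable the keys and install the entries of all unflawed chosen candidates. By (F6), each cell receives at most one entry. This defines $\mathcal A'$. It saves at least $f/4=2K_0g^5$ states and adds at most $K_0g^5$, so it is smaller than $\mathcal A$.

#### Step 6: the outputs are correct

Start $\mathcal A'$ in normal mode at the initial state. We follow its run loop by loop.

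*Waiting mode.* This mode begins only after a loop hits an installed first entry. It ends at the latest with the first subsequent loop that fools $C_1$. By (F3a), that loop does not fool $C_2$. So the checkers produce no wrong output, and a jump can occur only on a sampled proper probe. If the mode ends by a jump, it does so at the first such probe. By (F3b), the outputs on that probe are 0, as in $\mathcal A$.

*Holding mode.* This mode begins only after an installed second entry is hit, either by an inspection or by the probe that ends a waiting mode. By (F5), the chain of the entry is not crowded. By (F4) and (F3c), the position of the hit is not bad. The hitting loop has a correct lock and is rejected by the parser, so it does not fool $C_0$. The mode therefore lasts exactly to the end of that segment, and no loop read in it fools both $C_0$ and $C_3$. Its outputs are correct.

*Normal mode.* The scanner and the matchers are entered only when $\mathcal A$ is at $\bot$. An output 1 after a jump of the scanner would require a broken probe, which (F2) excludes. The only remaining source of error is a loop beginning with $\pi\mathtt r[x]\mathrm{test}(v)$, where $\{x,v\}$ is merged. Such a loop is an occurrence of $(x,v)$. It lies at or after a demand of that pair, in the same segment.

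For this demand, take a system $j$ whose chosen candidate $\tau$ is unflawed. No other system obstructs $\tau$. Hence $\tau$ is not read in the waiting mode of another system, and it passes no other filter. Three cases remain.

1. If $\tau$ is read in a holding mode, that mode lasts to the end of the segment.
2. If $\tau$ is read in normal mode, it enters the scanner by (U1) and passes the filter of $j$. By (L4) it matches its first entry. The waiting mode of $j$ follows.
3. If $\tau$ is read in the waiting mode of $j$, then by (F1) this mode continues, unless $\tau$ has the same trial as its successor. In that case $\tau$ matches the second entry and starts the holding mode.

If the waiting mode of $j$ follows $\tau$, then by (F1) it lasts until the successor of $\tau$. The successor is sampled and complete, so it matches the second entry and starts the holding mode.

The successor is no later than the demand. So in every case, no loop from the demand to the end of the segment is read in normal mode. The remaining source of error never arises. ∎

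### A.3 Proof of Lemma 1

(Necessity) Suppose some state is unreachable from $\mathsf s$. Changing its output gives a non-isomorphic BCN with the same data from $\mathsf s$.

Suppose the BCN is controllable but has two indistinguishable states. Take its quotient by indistinguishability, and pad it with unreachable states. The result reproduces all data and is not controllable.

(Sufficiency) List all non-isomorphic competitors, each with each of its initial states. We extend the input sequence to refute them one at a time. Suppose that the current state of a competitor were indistinguishable from the current state of $\mathcal B$. By controllability, each state of $\mathcal B$ would have an indistinguishable state in the competitor. By Type-II observability these $N$ states would be distinct, and the correspondence would be an isomorphism. So some word distinguishes the two current states, and we append it. ∎

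### A.4 Proof of Lemma 2

Every residual is reachable from the initial state, and $\#$ leads back to it. Distinct residuals are distinguished by a word that belongs to just one of them.

After the lock, a nonempty residual is determined by one of the following:

- a position, out of $\lesssim1$, and one full or partial block (in a table, the block is a partial sum);
- a position among the groups $\beta$, out of $\lesssim g$, and a chain.

So there are $\lesssim g^6$ such residuals. Each symbol of the lock contributes exactly one further residual.

Let $M(g)$ be the number of states when the lock has only its first eight parts. Then $g^6\le M(g)\lesssim g^6$. Take the largest $g=2^k$ with $M(g)\le M$. Then $M<M(2g)\lesssim g^6$. Lengthen the lock by $M-M(g)$ symbols, using $\lesssim1$ further parts and fewer than $6k$ zeros. ∎

### A.5 Proof of Lemma 3

The parser has $\lesssim1$ states. It checks the block lengths, the markers and the two side bits. It checks that each part $\pi(L)$ starts with $[\omega]$, and it ends the part at the first block $[\omega^L]$. It checks that the first group has label $\omega$, and it ends the word after the first group with label $\omega^g$.

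A parsed prefix is correct iff all of the following *discrepancies* vanish:

- $z'+\omega z$, for consecutive blocks $z,z'$ of a part of the lock;
- $x+v_0$ and each $v_i+v_{i+1}$;
- the sum of $c(v_{h+1})$ and the first chain block, and the sum of each two consecutive chain blocks;
- $\lambda+\lambda'$ within a group, and $\omega\lambda'+\lambda$ between consecutive groups;
- the sum of the three blocks in a word of the second kind.

Each block opens at most one discrepancy, which is completed within a bounded number of further blocks. If a block turns out to be the fixed last block of a part, its known contribution to the discrepancy it opened is cancelled.

Treat each part of the lock, and the rest of the word, separately and with independent randomness. Let $\varepsilon_1,\dots,\varepsilon_r$ be its discrepancies in order of opening, and put $\varepsilon_t=0$ for all other $t$. Choose independent uniformly random linear forms $\Lambda_1,\dots,\Lambda_b:F\to\mathbb F_2$. Accept iff
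$$\sum_{i=1}^{b}\Lambda_i(\varepsilon_{t-i+1})=0\qquad\text{for }t=1,\dots,r+b-1. \tag{1}$$
At any time only $b+O(1)$ of these sums are started and unfinished, and each is updated bit by bit. So $\lesssim2^b$ states suffice. After $\pi\mathtt r[x]$ the stored sums are $\Lambda_1(x),\dots,\Lambda_b(x)$. This proves part 2.

Let $\varepsilon_t$ be the first nonzero discrepancy. Equation $t+i-1$ contains $\Lambda_i(\varepsilon_t)$, and otherwise involves only $\Lambda_1,\dots,\Lambda_{i-1}$. Revealing the forms in order shows that equations $t,\dots,t+b-1$ all hold with probability $2^{-b}$. This remains true for any fixed right-hand sides.

A loop with an incorrect lock can fool the checker only if that lock is accepted. A loop with a correct lock can fool it only at the second verdict. Either way, the probability is at most $2^{-b}$. In a loop shorter than $g^6$, each of the first eight parts is incorrect. The probability is then at most $2^{-8b}\le2^{-b}g^{-7}$. ∎

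### A.6 Proof of Lemma 4

Choose a uniformly random linear map $H':F\to\mathbb F_2^k$ and a uniformly random $\eta\in\mathbb F_2^k$. Put
$$S(x,v_0)=H(x)+H'(v_0)+\eta .$$

Apply the test (1), with $b=k$ and fresh forms, to the part of the probe from $v_0$ to the entry point. The parser still checks that the first label is $\omega$. On recognizing the label $\omega^\delta$, it cancels the discrepancy opened by that label, and it opens none at the following block. Replace the right-hand sides of the first $k$ equations by the bits of $S(x,v_0)$. A proper probe is sampled iff this test accepts.

To implement the test, initialize the $k$ sums to $H(x)+\eta$, and add $H'(v_0)$ while reading $v_0$. This needs $\lesssim g$ states, which proves part 1.

An occurrence of $(x,v)$ has no nonzero discrepancy, so it is sampled iff $S(x,v)=0$. The map $S$ is a uniformly random affine map, and $\eta$ makes each of its values independent of the checker. This proves part 2, and also part 3 for occurrences of other trials.

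Any other proper probe is either rejected by the parser or has a nonzero discrepancy. By the argument in A.5, it is sampled with probability at most $2^{-k}$, whatever the value of $S$. ∎
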